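\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{A\arabic{Assumption}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\ev}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\setlist[enumerate]{label={\normalfont(\roman*)}, wide=0pt}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Online testing of linear-equality constraints with fewer observations than free parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

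\begin{abstract}
Linear-equality constraints are usually tested by fitting the model, which takes at least of order $d$ observations when the constraints leave $d$ parameters free. We show that testing can be much cheaper than fitting. For every strongly convex risk with dimension-free analytic and moment bounds, a one-pass procedure tests $q$ constraints against alternatives at a fixed distance $\varepsilon$ from $O(\max\{q^{1/2},\,d^{1-1/m}q^{1/(2m)}\})$ observations, where $m$ is of order $\log(1/\varepsilon)$. It uses no sparsity and no knowledge of the design. A lower bound of the same form holds for all tests, online or not. Among smoothness classes defined by bounds on derivatives, $o(d)$ observations suffice exactly for the quasi-analytic ones. Sublinear sample sizes also suffice for logistic, Huber and quantile regression with general sub-exponential covariates.
\end{abstract}
\end{frontmatter}

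\section{Introduction}

Stochastic gradient descent (SGD) reads each observation once and keeps only a few vectors in memory. Since its averaged iterate is asymptotically normal \cite{pj}, it has become a standard basis for inference on streaming data \cite{cltz}. Liu, Yuan and Shang \cite{lys} brought linear-equality constraints into this theory. They found the limit law of averaged projected SGD, and they tested the constraints by comparing the projected and unprojected estimates. Efficient online estimation and inference are also available under smooth nonlinear constraints \cite{dr,ddj,dzwn}. These results on constrained problems are limit theorems in fixed dimension.

Online methods are mostly used for large models, so it matters how the required sample size $T$ depends on the number $q$ of constraints and on the number $d$ of parameters they leave free. Plug-in inference needs $d^2=o(T)$ in general \cite{portnoy,lin}. The jackknife extends the range to about $d=T^{2/3}$ \cite{lin}, and higher-order corrections for smooth functionals go further \cite{nem,kl,ck}. These methods expand around a consistent preliminary estimate, so they require $d=o(T)$. For larger models, a preliminary estimate is usually obtained from sparsity \cite{vdg}; see \cite{hyj} for recent work on linear hypotheses in high-dimensional online M-estimation. Without such structure, nothing accurate can be fitted when $T=o(d)$, even under the null hypothesis.

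Some inference is known to survive in special models. For linear regression with an unknown, well-conditioned design covariance, Kong and Valiant \cite{kv} estimated the noise variance to accuracy $\varepsilon$ from about $d^{1-1/\log(1/\varepsilon)}$ observations, and they proved a corresponding lower bound. An earlier impossibility result for $d\ge T^{1+\delta}$ is due to Verzelen and Gassiat \cite{vg}. Extensions to logistic and other generalized linear models rest on Gaussian or Gaussian-like covariates \cite{kv,clm}. In these cases the target is an explicit function of a few moment vectors and matrices. The minimizer of a general risk has no such formula, and we know of no result for it when $T=o(d)$.

This paper determines when linear-equality constraints on the minimizer of a general risk can be tested without fitting the model. The answer is expressed through
\begin{equation}\label{eq:N}
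N_m=\max\big\{q^{1/2},\ d^{1-1/m}q^{1/(2m)}\big\},\qquad m=1,2,\ldots,
\end{equation}
which for fixed $m$ is $o(d)$ exactly when $q=o(d^2)$. There are three contributions.
\begin{enumerate}
\item For analytic risks, a one-pass test detects violations of size $\varepsilon$ from $O(N_m)$ observations, with $m\asymp\log(1/\varepsilon)$. No test does better, apart from the constant in $m$ and a factor depending only on $\varepsilon$.
\item The smoothness needed for this is identified exactly. Testing from $o(d)$ observations is possible over a smoothness class if and only if the class satisfies the Denjoy--Carleman condition.
\item For convex Lipschitz functions of a linear predictor, the loss need not be smooth. The constraints can be tested, and the minimal risk estimated, from a sublinear number of observations under general sub-exponential designs.
\end{enumerate}

Section \ref{sec:model} states the problem. Section \ref{sec:est} introduces an online estimate and bounds its bias and covariance. Section \ref{sec:test} gives the test, the lower bounds and the extension to nonsmooth losses. The proofs are in the appendix.

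\section{Problem formulation}\label{sec:model}

Let $Z_1,\ldots,Z_T$ be independent copies of $Z$, whose distribution is unknown, and let $l(\theta,z)$ be a known loss. The parameter of interest is
\[
\theta^*=\argmin_{\theta\in\mathbb{R}^p}L(\theta),\qquad L(\theta)=\ev\, l(\theta,Z).
\]
The constraints define an affine set $\cA=\{\theta:B\theta=b\}$ of dimension $d\ge1$ and codimension $q=p-d$. Let $P$ be the orthogonal projection onto $\Ker(B)$, and let $Q=I-P$. For $q\ge1$ we test
\begin{equation}\label{eq:hyp}
H_0:B\theta^*=b\qquad\text{against}\qquad H_1:\mathrm{dist}(\theta^*,\cA)\ge\varepsilon .
\end{equation}
The results on estimation also allow $q=0$. We write $\theta^\circ$ for the minimizer of $L$ under the constraints. Its gradient $\nabla L(\theta^\circ)$ is orthogonal to $\Ker(B)$ and vanishes under $H_0$.

An initial value $\theta_0\in\cA$ is given, and $\cO=\{\theta:\|\theta-\theta_0\|<2\}$. We will require the minimizers to lie in $\cO$. The radius is only a normalization, and for $\theta_0=0$ this is the usual condition of bounded signal strength. It does not make the parameter estimable: for $Z\sim N(\theta^*,I)$ with $\theta^*\in\cA\cap\cO$, the minimax squared error is of order $\min\{1,d/T\}$.

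In the following examples $z=(y,x)$, and the working model need not be correct.
\begin{Example}\label{ex:ls}(Least squares) $l(\theta,z)=(y-x^\top\theta)^2/2$.\end{Example}
\begin{Example}\label{ex:poi}(Poisson regression) $l(\theta,z)=\exp(x^\top\theta)-yx^\top\theta$.\end{Example}
\begin{Example}\label{ex:lip}(Lipschitz losses) $l(\theta,z)=\varphi(y,x^\top\theta)$ with $\varphi(y,\cdot)$ convex and Lipschitz. This includes the logistic, Huber, quantile and hinge losses.\end{Example}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a linear or multilinear map. The derivative $\nabla^{j+1}f(\theta)$ is a $(j+1)$-linear form, and $\nabla^{j+1}f(\theta)[u_1,\ldots,u_j]$ is the vector obtained by leaving one argument free. The symbol $\preceq$ denotes the positive semidefinite order. Constants $c$ and $C$ may change between occurrences, and they never depend on $d$, $q$ or $T$.

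\section{Extrapolation along the projected ridge path}\label{sec:est}

Smoothness is measured by a positive sequence $M=(M_j)_{j\ge0}$ with $M_0=M_1=1$ and $M_j^2\le M_{j-1}M_{j+1}$.

\begin{Assumption}\label{as:1}
There is a constant $K\ge1$ such that the following hold.
\begin{enumerate}
\item $L$ is infinitely differentiable on $\cO$, satisfies $K^{-1}I\preceq\nabla^2L\preceq KI$ there, and has a minimizer $\theta^\circ$ over $\cA\cap\cO$.
\item $\|\nabla^{j+1}L(\theta)\|\le K^{j+1}j!\,M_j$ for all $\theta\in\cO$ and $j\ge0$.
\item $l(\cdot,z)$ is infinitely differentiable near $\theta_0$. For all $j\ge0$ and all unit vectors $u_0,\ldots,u_j$, the variable $\nabla^{j+1}l(\theta_0,Z)[u_0,\ldots,u_j]$ has mean $\nabla^{j+1}L(\theta_0)[u_0,\ldots,u_j]$ and standard deviation at most $K^{j+1}j!\,M_j$.
\end{enumerate}
\end{Assumption}

The analytic case is $M\equiv1$. More generally, $M$ is called quasi-analytic if it satisfies the Denjoy--Carleman condition
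\begin{equation}\label{eq:DC}
\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty .
\end{equation}
The condition fails, for instance, for $M_j=(j!)^\delta$ with any $\delta>0$.

\begin{Remark}
Take $\theta_0=0$, and suppose that $\ev(XX^\top)\succeq cI$, $\ev Y^4\le C$ and $\theta^\circ\in\cO$. Then Assumption \ref{as:1} holds with $M\equiv1$ in Example \ref{ex:ls} if the one-dimensional projections of $X$ have bounded fourth moments. It holds with $M\equiv 1$ in Example \ref{ex:poi} if they are uniformly sub-Gaussian. The upper bounds follow from H\"older's inequality, and the lower bound on the Poisson Hessian follows by truncating $X^\top\theta$.
\end{Remark}

Consider one step of projected gradient descent, written in terms of the displacement from $\theta_0$ before projection:
\[
\Phi(\xi)=P\xi-K^{-1}\nabla L(\theta_0+P\xi).
\]
Its fixed point is $\xi^*=\theta^\circ-\theta_0-K^{-1}\nabla L(\theta^\circ)$. The part kept by the projection is $P\xi^*=\theta^\circ-\theta_0$. The part it discards is $Q\xi^*=-K^{-1}\nabla L(\theta^\circ)$, which measures the violation of $H_0$.

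A sample version of $\Phi$ has error of order $(d/T)^{1/2}$, so iterating it is of no use when $T\ll d$. We instead join $\xi^*$ to the origin by the path
\begin{equation}\label{eq:path}
\xi(\tau)=\tau\,\Phi(\xi(\tau)),\qquad0\le\tau\le1 .
\end{equation}
The point $\theta_0+P\xi(\tau)$ minimizes the risk on $\cA$ under a ridge penalty that vanishes at $\tau=1$. Let $\Phi_j$ be the $j$th derivative of $\Phi$ at $0$, divided by $j!$. The Taylor coefficients $\xi_k=\xi^{(k)}(0)/k!$ satisfy
\begin{equation}\label{eq:rec}
\xi_1=\Phi_0,\qquad \xi_k=\sum_{j\ge1}\ \sum_{\substack{k_1+\cdots+k_j=k-1\\k_1,\ldots,k_j\ge1}}\Phi_j[\xi_{k_1},\ldots,\xi_{k_j}],\quad k\ge2 .
\end{equation}
Thus $\xi_k$ is a polynomial of degree at most $k$ in the distribution of $Z$, and it can be estimated without bias.

Read $m$ consecutive blocks of $n$ observations. From block $r$ form
\[
\hat\Phi_{j,r}[u_1,\ldots,u_j]=1\{j=1\}Pu_1-\frac1{K\,j!\,n}\sum_{t\in\text{block }r}\nabla^{j+1}l(\theta_0,Z_t)[Pu_1,\ldots,Pu_j].
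\]
For integer intervals $[a,r]\subset[1,m]$, define
\begin{equation}\label{eq:H}
H_{[r,r]}=\hat\Phi_{0,r},\qquad H_{[a,r]}=\sum_{j\ge1}\ \sum_{I_1,\ldots,I_j}\hat\Phi_{j,r}[H_{I_1},\ldots,H_{I_j}],\quad a<r,
\end{equation}
where $I_1,\ldots,I_j$ runs over the partitions of $[a,r-1]$ into consecutive nonempty intervals. Given weights $w_1,\ldots,w_m$, the estimate is
\begin{equation}\label{eq:est}
\hat\xi=\sum_{k=1}^mw_kH_{[1,k]} .
\end{equation}
Each $H_{[a,r]}$ is a running average over block $r$, and its other inputs come from earlier blocks. Hence $\hat\xi$ is computed in one pass, with $O(m^2)$ stored vectors and at most $2^{m-1}$ mixed directional derivatives of the gradient per observation. In Examples \ref{ex:ls} and \ref{ex:poi}, each derivative costs $O(mp)$ operations.

\begin{theorem}\label{thm:est}
Let $M$ be quasi-analytic. There are weights $w_1,\ldots,w_m$ and numbers $\omega_m\to0$, depending only on $(m,K,M)$, such that under Assumption \ref{as:1}
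\[
\|\ev\hat\xi-\xi^*\|\le\omega_m,\qquad
\Cov(\hat\xi)\preceq(8K)^{2m}M_m^2\max_kw_k^2\ \frac1n\Big(1+\frac dn\Big)^{m-1}I .
\]
If $M\equiv1$, one can take $w_k\in[0,1]$ and $\omega_m=Ce^{-cm}$, where $c,C>0$ depend only on $K$.
\end{theorem}

The bias does not depend on the dimension. When $d\ge n$, the variance in each direction is $O(d^{m-1}/n^m)$, with one power of $d$ fewer than of $n$. Therefore $\hat\xi$ may be far from $\xi^*$ in norm, and yet it is accurate in any fixed direction once $n\gg d^{1-1/m}$. With $P=I$, this estimates any prescribed coordinate of $\theta^*$ from a sublinear sample.

Unbiased estimation of a polynomial approximation is the idea of \cite{kv}, whose linear model corresponds to an affine $\Phi$. Independent blocks are inserted in multilinear forms in \cite{kl}. The new ingredient is the path \eqref{eq:path}. It gives a polynomial approximation to the minimizer of a general risk, with degree independent of the dimension and with no preliminary estimate. The series $\sum_k\xi_k$ may diverge, and the weights carry out the continuation from $\tau=0$ to $\tau=1$. In the analytic case they are given explicitly in Lemma \ref{lem:weights}.

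\section{Specification test}\label{sec:test}

Compute \eqref{eq:est} on each half of the stream, with $n=\lfloor T/(2m)\rfloor$, to obtain independent estimates $\hat\xi$ and $\hat\xi'$. As in high-dimensional tests of means \cite{cq}, we use their inner product:
\begin{equation}\label{eq:test}
\text{reject $H_0$ if}\quad\kappa_T=(Q\hat\xi)^\top Q\hat\xi'>\frac{\varepsilon^2}{4K^4}.
\end{equation}

\begin{theorem}\label{thm:test}
Suppose that Assumption \ref{as:1} holds and $\theta^*\in\cO$. Let $\varepsilon\in(0,1/2]$ and $\alpha\in(0,1)$. Both error probabilities of \eqref{eq:test} are at most $\alpha$ in each of the following cases.
\begin{enumerate}
\item $M$ is quasi-analytic and $T\ge CN_m$, for suitable $m$ and $C$ depending only on $(\varepsilon,\alpha,K,M)$.
\item $M\equiv1$, $m=\lceil C_1\log(1/\varepsilon)\rceil$ and
\[
T\ge\varepsilon^{-C_2}q^{1/2}+C_2\,m\,d^{1-1/m}q^{1/(2m)},
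\]
for suitable $C_1$ and $C_2$ depending only on $(\alpha,K)$.
\end{enumerate}
\end{theorem}

To discuss optimality, let $T^*(\varepsilon)$ be the smallest $T$ with the following property. For every loss there is a test of \eqref{eq:hyp} whose error probabilities are at most $1/4$ for all distributions satisfying Assumption \ref{as:1} and $\theta^*\in\cO$. The test may use unlimited memory and computation. Besides $\varepsilon$, this number depends on $(d,q,K,M)$.

\begin{theorem}\label{thm:low}
The following statements hold.
\begin{enumerate}
\item There is an absolute constant $K_0$ such that, for all $K\ge K_0$, all $M$, all $m\ge1$ and all $\varepsilon\le2^{-4m-1}$,
\[
T^*(\varepsilon)\ge\frac{N_m}{1152\,m}.
\]
The bound already holds for correctly specified Gaussian linear regression with $I\preceq\ev(XX^\top)\preceq3I$.
\item If $M$ is not quasi-analytic, there are $K$ and $\varepsilon>0$ such that $T^*(\varepsilon)\ge d/64$ for all $q\ge1$ and all large $d$.
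\end{enumerate}
\end{theorem}

Part (i) is the counterpart for constraint testing of the lower bounds in \cite{kv,vg}. Its proof, by information percolation, also gives the joint dependence on $d$ and $q$. Part (ii) adapts the bump construction used for smooth functionals in \cite{nem}. Together, the two theorems give the following description.

\begin{corollary}\label{cor}
In (i) and (ii), let $M\equiv1$ and fix $K\ge K_0$.
\begin{enumerate}
\item For $\varepsilon\le1/32$ there are integers $m_1,m_2\asymp\log(1/\varepsilon)$ and constants $c_\varepsilon,C_\varepsilon>0$ such that $c_\varepsilon N_{m_1}\le T^*(\varepsilon)\le C_\varepsilon N_{m_2}$ for all $d$ and $q$. In particular, $T^*(\varepsilon)=o(d)$ if and only if $q=o(d^2)$.
\item Let $q\le d$, let $T\to\infty$, and put $\varepsilon_T=\inf\{\varepsilon:T^*(\varepsilon)\le T\}$. Then $\varepsilon_T\to0$ if and only if $d\le T^{1+o(1)}$. If $T\log^2T\le d\le T^{1+o(1)}$, then
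\[
\log(1/\varepsilon_T)\asymp\frac{\log T}{\log(d/T)} .
\]
\item Fix $q$ and any sequence $M$. Then $T^*(\varepsilon)=o(d)$ for all $K$ and $\varepsilon$ if and only if \eqref{eq:DC} holds.
\end{enumerate}
\end{corollary}

By part (iii), finite smoothness cannot give a theory beyond $d=O(T)$, and even bounds on all derivatives may fail to do so. The losses of Example \ref{ex:lip} need not satisfy Assumption \ref{as:1} with a quasi-analytic $M$, and some are not differentiable. However, they depend on $\theta$ through one linear form, so they can be replaced by polynomial losses whose degree does not depend on the dimension.

\begin{Assumption}\label{as:2}
The loss is $l(\theta,z)=\varphi(y,x^\top\theta)$, where $\varphi(y,\cdot)$ is convex and $K$-Lipschitz, $K\ge 1$. For every unit vector $u$, $\ev\exp(|u^\top X|/K)\le2$. The risk $L$ is finite and has a minimizer $\theta^\circ$ over $\cA$ with $\|\theta^\circ-\theta_0\|\le1$.
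\end{Assumption}

\begin{theorem}\label{thm:lip}
For every $\varepsilon,\alpha\in(0,1)$ there are $m$ and $C$, depending only on $(\varepsilon,\alpha,K)$, such that the following hold under Assumption \ref{as:2}. Both procedures make one pass and store $O(m^2)$ vectors.
\begin{enumerate}
\item If $T\ge Cd^{1-1/m}$, then $L(\theta^\circ)-L(\theta_0)$ can be estimated within $\varepsilon$ with probability at least $1-\alpha$.
\item Suppose also that $\nabla L$ is $K$-Lipschitz and that $L$ has a minimizer $\theta^*$ with $\|\theta^*-\theta_0\|\le1$. If $T\ge CN_m$, then $H_0$ can be tested against $L(\theta^\circ)-L(\theta^*)\ge\varepsilon$ with both error probabilities at most $\alpha$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:lip} requires no lower bound on the curvature, so the design covariance may be singular. If $L$ does grow quadratically around $\theta^*$, part (ii) covers the alternative in \eqref{eq:hyp} after a change of $\varepsilon$. The gradient of $L$ is Lipschitz for the logistic and Huber losses, and for quantile regression with a bounded conditional density. Part (i) with $\cA=\mathbb{R}^p$ extends the sublinear estimation of the best attainable risk in \cite{kv} to every loss in Example \ref{ex:lip} and to general sub-exponential designs.

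\begin{Remark}
The procedures use $T$ and $K$, and the level of \eqref{eq:test} is a conservative finite-sample bound. The constants grow quickly with $K$. The order $m$ in Theorem \ref{thm:lip} comes from a compactness argument, and we do not claim that its dependence on $\varepsilon$ is optimal.
\end{Remark}

\section*{Appendix}
Section \ref{app:pre} collects auxiliary facts. The remaining sections prove the results in the order in which they were stated.

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Preliminary lemmas}\label{app:pre}

The sequences $(M_j)$ and $(M_{j+1})$ are log-convex and start at $1$, so both are supermultiplicative. Also, $M$ is nondecreasing. In particular,
\begin{equation}\label{eq:M}
M_aM_{a'}\le M_{a+a'},\qquad M_jM_{k_1}\cdots M_{k_j}\le M_{k_1+\cdots+k_j}\quad\text{for }j,k_1,\ldots,k_j\ge1 .
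\end{equation}

\begin{lemma}\label{lem:DC}
Consider the smooth functions $f$ on an interval that satisfy $|f^{(j)}|\le C^{j+1}j!M_j$ for some $C$ and all $j$. If \eqref{eq:DC} holds, such a function is zero whenever it vanishes with all its derivatives at one point. If \eqref{eq:DC} fails, there is such a function on $\mathbb{R}$ that equals $1$ near $0$ and vanishes outside $[-1/4,1/4]$.
\end{lemma}
\begin{proof}
This is the Denjoy--Carleman theorem; see \cite[Theorems 1.3.5 and 1.3.8]{hor}. For the second statement, rescale a compactly supported probability density in the class and convolve it with the indicator of $[-1/8,1/8]$.
\end{proof}

\begin{lemma}\label{lem:bern}
For every bounded continuous $f$ on $\mathbb{R}$ and all $c,\delta>0$, there is a polynomial $\pi$ with $|f(t)-\pi(t)|\le\delta e^{c|t|}$ for all $t$.
\end{lemma}
\begin{proof}
This is the solution of Bernstein's approximation problem for the weight $e^{-c|t|}$; see \cite[Section 1]{lub}.
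\end{proof}

\begin{lemma}\label{lem:inner}
Let $U,U'$ be independent and identically distributed in $\mathbb{R}^q$, with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$. Suppose $q^{1/2}\sigma^2\le\alpha\eta^2$ with $\alpha<1$. If $\|\mu\|\le\eta$, then $\Pr(U^\top U'>4\eta^2)\le\alpha$. If $\|\mu\|\ge3\eta$, then $\Pr(U^\top U'\le4\eta^2)\le\alpha$.
\end{lemma}
\begin{proof}
The variable $U^\top U'$ has mean $\|\mu\|^2$ and variance $2\mu^\top\Sigma\mu+\mathrm{tr}(\Sigma^2)\le2\sigma^2\|\mu\|^2+q\sigma^4$. The first event requires a deviation of at least $3\eta^2$ from the mean, and the second at least $5\|\mu\|^2/9$. Chebyshev's inequality bounds their probabilities by $(2\alpha+\alpha^2)/9$ and $(18\alpha+\alpha^2)/25$.
\end{proof}

The next lemma is a case of the information-percolation inequality of Abbe and Boix-Adser\`a \cite{ab}; see also Polyanskiy and Wu \cite{pw}. We include the argument for completeness.

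\begin{lemma}\label{lem:perc}
Attach independent uniform signs $\sigma_v$ to the vertices of a finite graph. For each edge $e=\{i,i'\}$, observe $W_e=a_e\sigma_i\sigma_{i'}+\epsilon_e$, where the $a_e\ge0$ are known and the $\epsilon_e$ are independent standard normal variables. Then, for distinct vertices $v$ and $v'$,
\[
\ev\big[\{\ev(\sigma_v\sigma_{v'}\mid W)\}^2\big]\le\sum_\gamma\prod_{e\in\gamma}2a_e^2,
\]
where $\gamma$ runs over the self-avoiding paths from $v$ to $v'$.
\end{lemma}
\begin{proof}
Fix an edge $e$, let $s$ be the product of its two signs, and condition on the observations at all other edges. The conditional mean of $\sigma_v\sigma_{v'}$ given $s$ is affine in $s$. Hence the left side does not decrease if $W_e$ is replaced by another noisy observation $O$ of $s$ with $\Var\{\ev(s\mid O)\}\ge\Var\{\ev(s\mid W_e)\}$.

The magnitude $|W_e|$ is independent of $s$. Given $|W_e|$, the sign $S$ of $W_e$ satisfies $\ev(S\mid s)=\lambda s$ with $\lambda=\tanh(a_e|W_e|)$. Thus $\Cov(s,S)=\lambda\Var(s)$ and $\Var(S)\ge\Var(s)$. Since $S$ is binary, $\Var\{\ev(s\mid S)\}=\Cov(s,S)^2/\Var(S)\le\lambda^2\Var(s)$. Moreover,
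\[
\ev\lambda^2\le\min\{1,a_e^2(1+a_e^2)\}\le p_e:=\min\{1,2a_e^2\}.
\]
An observation that reveals $s$ with probability $p_e$, and nothing otherwise, has $\Var\{\ev(s\mid O)\}=p_e\Var(s)$. Make this replacement at each edge in turn. In the resulting experiment, the posterior mean of $\sigma_v\sigma_{v'}$ is zero unless revealed edges connect $v$ to $v'$. A union bound over paths finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}

We show that the path inherits the smoothness of the risk, that its endpoint can be recovered from its Taylor coefficients at zero, and that \eqref{eq:H} estimates these coefficients. The first step is a majorant argument of the kind used for implicit functions in \cite{kom}.

\begin{lemma}\label{lem:path}
Under Assumption \ref{as:1}, equation \eqref{eq:path} has a smooth solution on $[0,1]$ with $\xi(0)=0$ and $\xi(1)=\xi^*$. There is $A\ge1$, depending only on $K$, such that $\|\xi^{(k)}(\tau)\|\le A^kk!M_k$ for all $k\ge1$ and $\tau\in[0,1]$.
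\end{lemma}
\begin{proof}
For $h\in\Ker(B)$ with $\|h\|<2$, put
\[
J_\tau(h)=\tau K^{-1}L(\theta_0+h)+(1-\tau)\|h\|^2/2 .
\]
Its Hessian is at least $K^{-2}I$. If $\|h\|\ge\|\theta^\circ-\theta_0\|$, then $J_\tau(h)\ge J_\tau(\theta^\circ-\theta_0)$. Hence $J_\tau$ has a unique stationary point $h(\tau)$, which is smooth in $\tau$ by the implicit function theorem. Set $\xi(\tau)=\tau\Phi(h(\tau))$. Stationarity gives $P\xi(\tau)=h(\tau)$, so \eqref{eq:path} holds, with the stated endpoints.

Fix $\tau\in[0,1]$, and let $F_j$ be the $j$th derivative of $\Phi$ at $\xi(\tau)$, divided by $j!$. Assumption \ref{as:1} gives
\[
\|F_0\|\le3,\qquad\|F_1\|=\|(I-K^{-1}\nabla^2L)P\|\le1-K^{-2},\qquad\|F_j\|\le K^jM_j\quad(j\ge1).
\]
In particular, $\|(I-\tau F_1)^{-1}\|\le K^2$. Let $y(s)=\sum_{k\ge1}y_ks^k$ be the formal Taylor series of $\xi(\tau+s)-\xi(\tau)$. By \eqref{eq:path},
\[
(I-\tau F_1)y=s\sum_{j\ge0}F_j[y,\ldots,y]+\tau\sum_{j\ge2}F_j[y,\ldots,y].
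\]
Compare this with the scalar equation
\[
\beta=K^2\Big\{3s\sum_{j\ge0}(K\beta)^j+\sum_{j\ge2}(K\beta)^j\Big\}.
\]
By the analytic implicit function theorem, it has a convergent solution $\beta(s)=\sum_{k\ge1}\beta_ks^k$ near zero. Thus $0\le\beta_k\le A^k$ for some $A=A(K)\ge 1$. In both equations, the coefficient of $s^k$ on the right involves only coefficients of lower order. Induction with the second inequality in \eqref{eq:M} gives $\|y_k\|\le\beta_kM_k$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\mathcal{K}$ be the set of smooth $f:[0,1]\to\mathbb{R}$ with $f(0)=0$ and $|f^{(k)}|\le A^kk!M_k$ for all $k\ge1$. Write $f_k=f^{(k)}(0)/k!$. If \eqref{eq:DC} holds, there are weights $w_1,\ldots,w_m$ and numbers $\omega_m\to0$ such that
\[
\Big|f(1)-\sum_{k=1}^mw_kf_k\Big|\le\omega_m\qquad\text{for all }f\in\mathcal{K}.
\]
If $M\equiv1$, one can take $w_k\in[0,1]$ and $\omega_m=Ce^{-cm}$, with $c$ and $C$ depending only on $A$.
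\end{lemma}
\begin{proof}
Let $\omega_m=\sup\{|f(1)|:f\in\mathcal{K},\ f_1=\cdots=f_m=0\}$. Suppose this decreasing sequence does not tend to zero. The Arzel\`a--Ascoli theorem and a diagonal argument then give $f\in\mathcal{K}$ with $f_k=0$ for all $k$ and $f(1)\ne0$. This contradicts Lemma \ref{lem:DC}.

Regard $\mathcal{K}$ as the unit ball of its linear span. On the subspace $\{f_1=\cdots=f_m=0\}$, the functional $f\mapsto f(1)$ has norm $\omega_m$. Let $\Lambda$ be a Hahn--Banach extension with the same norm. The functional $f(1)-\Lambda f$ vanishes on that subspace, so it equals $\sum_{k\le m}w_kf_k$ for some weights. This proves the first claim.

For $M\equiv1$ we use a change of variable from Barvinok's interpolation method \cite[Section 2.2]{bar}. By its Taylor expansions at the points of $[0,1]$, each $f\in\mathcal{K}$ extends holomorphically to the points at distance less than $1/A$ from $[0,1]$. It satisfies $|f|\le2A$ within distance $1/(2A)$. Put
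\[
\delta=\frac1{4A},\qquad\psi(z)=-\delta\log\{1-(1-e^{-1/\delta})z\},\qquad R=\frac{1-e^{-1-1/\delta}}{1-e^{-1/\delta}}>1 .
\]
Then $\psi(0)=0$, $\psi(1)=1$, and $\psi$ has nonnegative Taylor coefficients. For $|z|\le R$ we have $-\delta\le\mathrm{Re}\,\psi(z)\le1+\delta$ and $|\mathrm{Im}\,\psi(z)|\le\pi\delta/2$. Hence $\psi(z)$ is within $2\delta=1/(2A)$ of $[0,1]$.

By Cauchy's estimate, $f(\psi(z))=\sum_{j\ge1}c_jz^j$ with $|c_j|\le2AR^{-j}$. Let $w_k$ be the sum of the coefficients of $z,\ldots,z^m$ in $\psi(z)^k$. Then $w_k\in[0,1]$ and $\sum_{k\le m}w_kf_k=\sum_{j\le m}c_j$. Since $f(1)=\sum_jc_j$, the error is at most $2AR^{-m}/(R-1)$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\rho=1+d/n$ and $c_k=K^{k-1}M_{k-1}$. Under Assumption \ref{as:1}, for every interval $[a,r]$ with $k$ elements and every unit vector $v$,
\[
\ev H_{[a,r]}=\xi_k,\qquad\Var(v^\top H_{[a,r]})^{1/2}\le4^{k-1}c_k\,(k\rho^{k-1}/n)^{1/2}.
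\]
\end{lemma}
\begin{proof}
For fixed $u_1,\ldots,u_j$, Assumption \ref{as:1} shows that $\hat\Phi_{j,r}[u_1,\ldots,u_j]$ has mean $\Phi_j[u_1,\ldots,u_j]$, and that
\begin{equation}\label{eq:one}
\|\Phi_j[u_1,\ldots,u_j]\|\le K^jM_j\prod_i\|Pu_i\|,\qquad
\Var\big(v^\top\hat\Phi_{j,r}[u_1,\ldots,u_j]\big)\le\frac{(K^jM_j)^2}n\prod_i\|Pu_i\|^2 .
\end{equation}
Summing the variance bound over an orthonormal basis of $\Ker(B)$ gives
\begin{equation}\label{eq:two}
\ev\|P\hat\Phi_{j,r}[u_1,\ldots,u_j]\|^2\le\rho\,(K^jM_j)^2\prod_i\|Pu_i\|^2 .
\end{equation}
The vector $H_{[a,r]}$ depends only on blocks $a,\ldots,r$. Hence the factors of each term in \eqref{eq:H} are independent, and $\ev H_{[a,r]}=\xi_k$ follows from \eqref{eq:rec} by induction.

Unfolding \eqref{eq:H} writes $H_{[a,r]}$ as a sum over the ordered rooted trees with $k$ nodes. There are at most $4^{k-1}$ such trees. It therefore suffices to show that the term $U$ of each tree satisfies
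\begin{equation}\label{eq:tree}
\ev\|PU\|^2\le c_k^2\rho^k,\qquad\Cov(U)\preceq kc_k^2\rho^{k-1}n^{-1}I .
\end{equation}
For $k=1$ this is \eqref{eq:one} and \eqref{eq:two} with $j=0$. For $k>1$ we have $U=\hat\Phi_{j,r}[U_1,\ldots,U_j]$. Here the $U_i$ are independent terms of trees whose sizes $k_i$ add up to $k-1$, and they are independent of block $r$. By \eqref{eq:M}, $K^jM_j\prod_ic_{k_i}\le c_k$. The first bound in \eqref{eq:tree} now follows from \eqref{eq:two} and induction. Similarly, \eqref{eq:one} gives
\[
\ev\Var(v^\top U\mid U_1,\ldots,U_j)\le c_k^2\rho^{k-1}/n .
\]
The conditional mean $v^\top\Phi_j[U_1,\ldots,U_j]$ is linear in each $U_i$. By the Efron--Stein inequality, its variance is at most
\[
(K^jM_j)^2\sum_{i=1}^j\|\Cov(U_i)\|\prod_{i'\ne i}\ev\|PU_{i'}\|^2\le(k-1)c_k^2\rho^{k-2}/n .
\]
Adding the last two bounds proves \eqref{eq:tree}.
\end{proof}

To finish the proof of Theorem \ref{thm:est}, take the weights of Lemma \ref{lem:weights}. By Lemma \ref{lem:path}, the function $v^\top\xi(\cdot)$ belongs to $\mathcal{K}$ for every unit vector $v$. Since $\ev\hat\xi=\sum_kw_k\xi_k$, the bias bound follows. The covariance bound follows from Lemma \ref{lem:mom}, Minkowski's inequality and $\sum_{k\le m}4^{k-1}k^{1/2}c_k\le(8K)^mM_m$. \qed

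\section{Proof of Theorem \ref{thm:test}}\label{app:test}

Let $\eta=\varepsilon/(4K^2)$, so that the threshold in \eqref{eq:test} is $4\eta^2$. Under $H_0$, we have $\theta^\circ=\theta^*$ and $Q\xi^*=0$. Under $H_1$, strong convexity gives $\|\nabla L(\theta^\circ)\|\ge\|\theta^\circ-\theta^*\|/K\ge\varepsilon/K$, and so $\|Q\xi^*\|\ge4\eta$. Choose $m$ with $\omega_m\le\eta$. Then $\|\ev Q\hat\xi\|$ is at most $\eta$ under $H_0$ and at least $3\eta$ under $H_1$.

Let $\sigma^2I$ be the covariance bound in Theorem \ref{thm:est}, and put
\[
\Gamma=(128K^2)^mM_m^2\max\{1,\max_kw_k^2\}/(\alpha\eta^2).
\]
Since $(1+d/n)^{m-1}\le2^m\max\{1,(d/n)^{m-1}\}$, the condition $q^{1/2}\sigma^2\le\alpha\eta^2$ of Lemma \ref{lem:inner} holds whenever
\begin{equation}\label{eq:n}
n\ge\Gamma q^{1/2}\qquad\text{and}\qquad n\ge\Gamma^{1/m}d^{1-1/m}q^{1/(2m)} .
\end{equation}
This proves (i). If $M\equiv1$, we can take $m=\lceil C_1\log(1/\varepsilon)\rceil$ with $C_1\ge1$ large. Then $\Gamma\le\varepsilon^{-C}$ and $\Gamma^{1/m}\le C$, so \eqref{eq:n} gives (ii). \qed

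\section{Proof of Theorem \ref{thm:low}}

By a translation and a rotation, assume $\theta_0=0$ and $\cA=\mathbb{R}^d\times\{0\}$. We repeatedly use the following fact. If a mixture of null laws and a mixture of alternative laws are within $1/4$ in total variation, then no test has both error probabilities at most $1/4$.

\medskip\noindent\emph{Proof of (i).} The response will be linked to the tested covariates through a chain of hidden directions among the free covariates.

\noindent Step 1: The models. Index $Y$ by $0$ and the covariates by $1,\ldots,p$, with coordinate vectors $e_0,\ldots,e_p$. Fix $k\ge0$. Choose disjoint sets of coordinates, called layers, as follows: $V_0=\{0\}$; $V_1,\ldots,V_k\subset\{1,\ldots,d\}$, each of size $D$; and a nonempty $V_{k+1}\subset\{d+1,\ldots,p\}$. If $k=0$, put $D=q$. Given independent uniform signs $\sigma_i$, let
\[
u_j=|V_j|^{-1/2}\sum_{i\in V_j}\sigma_ie_i,\qquad
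\Sigma=I+\frac12\sum_{j=0}^k(u_j+u_{j+1})(u_j+u_{j+1})^\top,\qquad Z=(Y,X)\sim N(0,\Sigma).
\]
On the span of $u_0,\ldots,u_{k+1}$, the matrix $\Sigma$ is tridiagonal in this basis. Its off-diagonal entries equal $1/2$, and its diagonal entries are at most $2$. It is the identity on the orthogonal complement. Hence $I\preceq\Sigma\preceq3I$. By the cofactor formula and Hadamard's inequality,
\[
|u_{k+1}^\top\Sigma^{-1}u_0|=2^{-k-1}/\det\Sigma\ge2^{-2k-3}.
\]
The regression coefficients are $\theta_i^*=-(\Sigma^{-1})_{i0}/(\Sigma^{-1})_{00}$, and $(\Sigma^{-1})_{00}\le1$. Therefore
\begin{equation}\label{eq:beta}
Q\theta^*=\beta\sigma_0u_{k+1},\qquad|\beta|\ge2^{-2k-3},
\end{equation}
where $\beta$ depends only on $k$.

Since $\Sigma\succeq I$, the coefficient vector of any response on any subset of the covariates has squared norm at most the variance of that response. Here $\Var(Y)=3/2$, so $\theta^*,\theta^\circ\in\cO$ and $\beta^2\le3/2$. The remaining parts of Assumption \ref{as:1} hold for the least squares loss with an absolute constant $K_0$.

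\noindent Step 2: A more informative experiment. For $t\le T$ and $0\le j\le k$, let $g_{tj}$ be independent standard normal variables. Write $V(i)$ for the layer containing $i$. Reveal all the magnitudes $|g_{tj}|$, together with
\[
W_{tj,i}=g_{tj}\sigma_i|V(i)|^{-1/2}+\epsilon_{tj,i},\qquad i\in V_j\cup V_{j+1},
\]
where the noise variables are independent and standard normal. The original sample can be generated from these data. For $i\in V_j$, set $Z_{t,i}=(W_{t(j-1),i}+W_{tj,i})/\sqrt2$. Use fresh standard normal variables for the undefined terms and for the coordinates outside the layers. It is therefore enough to bound total variation in this experiment.

Given the magnitudes, this is the setting of Lemma \ref{lem:perc} on a bipartite graph. Its vertices are the coordinates $i$, with signs $\sigma_i$, and the factors $(t,j)$, with signs $\mathrm{sign}(g_{tj})$. Call $\prod_e2a_e^2$ the weight of a path.

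A passage from a coordinate $i$ to a coordinate $i'$ through a given factor has expected weight $4\ev g_{tj}^4/(|V(i)||V(i')|)=12/(|V(i)||V(i')|)$. At most $2T$ factors allow such a passage, and only when the layer indices differ by at most one. The factors on a self-avoiding path are distinct, so their magnitudes are independent. After summing over factors, each passage thus contributes at most
\begin{equation}\label{eq:passage}
24T/(|V(i)||V(i')|).
\end{equation}
Put $\zeta=72T/D$, and assume from now on that $\zeta\le1/4$.

\noindent Step 3: One tested coordinate. Let $k\ge1$ and $V_{k+1}=\{p\}$, and replace the response by $Y-\beta X_p$. Its variance is $3(1+\beta^2)/2<4$, so the models remain admissible. By \eqref{eq:beta}, $H_0$ holds if $\sigma_0\sigma_p=1$, and otherwise $\mathrm{dist}(\theta^*,\cA)=2|\beta|$. The total variation distance between these two mixtures is $\ev|\nu|$, where $\nu$ is the posterior mean of $\sigma_0\sigma_p$.

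A self-avoiding path from $0$ to $p$ has $\ell\ge k+1$ passages. Its $\ell-1$ intermediate coordinates lie in layers of size $D$, and they can be chosen in at most $(3D)^{\ell-1}$ ways. Lemma \ref{lem:perc} and \eqref{eq:passage} give
\[
\ev\nu^2\le\sum_{\ell\ge k+1}(3D)^{\ell-1}\frac{(24T)^\ell}{D^{2(\ell-1)}}=\frac D3\sum_{\ell\ge k+1}\zeta^\ell\le D\zeta^{k+1}.
\]
This is at most $1/16$ if $\zeta\le D^{-1/(k+1)}/4$. Hence, for $\varepsilon\le2^{-2k-3}$,
\begin{equation}\label{eq:lowA}
T^*(\varepsilon)\ge D^{1-1/(k+1)}/288 .
\end{equation}

\noindent Step 4: Many tested coordinates. Suppose $q\ge D$. Let $V_{k+1}=\{d+1,\ldots,p\}$, and use the original response $Y$. The alternative is the model of Step 1. The null is the same model with $u_{k+1}$ replaced by zero, which is admissible for the same reasons. The two mixtures differ only in the variables $W_{tk,i}$ with $i\in V_{k+1}$. Under the null, these are standard normal and independent of everything else.

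Reveal these variables last, one at a time. Under the alternative, the conditional law of $W_{tk,i}$ is a mixture of $N(a,1)$ and $N(-a,1)$, where $a^2=g_{tk}^2/q$. The mean $\nu_{ti}$ of the mixing sign is the current posterior mean of $\mathrm{sign}(g_{tk})\sigma_i$. The likelihood ratio of this law to $N(0,1)$ has second moment $\cosh a^2+\nu_{ti}^2\sinh a^2$. By Jensen's inequality, its Kullback--Leibler divergence from $N(0,1)$ is at most
\[
\log(\cosh a^2+\nu_{ti}^2\sinh a^2)\le a^4/2+a^2\nu_{ti}^2 .
\]
By the chain rule, the divergence $\Delta$ of the alternative mixture from the null mixture satisfies
\[
\Delta\le\frac{3T}{2q}+\sum_{t=1}^T\sum_{i\in V_{k+1}}\ev\Big(\frac{g_{tk}^2}q\,\nu_{ti}^2\Big).
\]

Apply Lemma \ref{lem:perc} to the edges revealed so far, and then enlarge the sum to all self-avoiding paths in the full graph. A path from $(t,k)$ first moves to a coordinate $i_0\in V_k\cup V_{k+1}$. Together with the multiplier $g_{tk}^2/q$, this edge has expected weight $6/(q|V(i_0)|)$. The path then makes $\ell\ge0$ passages, visiting layers $j_0,\ldots,j_\ell=k+1$. For a fixed sequence of layers, summing over all the coordinates, including the endpoint, gives by \eqref{eq:passage} at most
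\[
\frac6q\prod_{s=0}^{\ell-1}\frac{24T}{|V_{j_s}|}.
\]
There are at most $3^\ell$ sequences of layers. Every layer other than $V_0$ has size at least $D$. The singleton $V_0$ is visited at most once, and a visit forces $\ell\ge2k+1$. Using $T=\zeta D/72$ and $q\ge D$, we obtain
\[
\Delta\le\frac{3T}{2q}+\frac{6T}q\Big(\sum_{\ell\ge0}\zeta^\ell+D\sum_{\ell\ge2k+1}\zeta^\ell\Big)\le\frac\zeta5+\frac{D^2\zeta^{2k+2}}{6q}.
\]
If $4\zeta\le\min\{1,(q^{1/2}/D)^{1/(k+1)}\}$, then $\Delta<1/8$, and Pinsker's inequality bounds the total variation by $1/4$. Hence, for $\varepsilon\le2^{-2k-3}$,
\begin{equation}\label{eq:lowB}
T^*(\varepsilon)\ge D\min\{1,(q^{1/2}/D)^{1/(k+1)}\}/288 .
\end{equation}

\noindent Step 5: Conclusion. With $k=0$ and $D=q$, inequality \eqref{eq:lowB} gives $T^*(\varepsilon)\ge q^{1/2}/288$. This proves the claim if $d<2m$ or $d<q^{1/2}$, because then $N_m\le2mq^{1/2}$.

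Otherwise $N_m=d(q^{1/2}/d)^{1/m}$. Take $k=2m-1$ and $D=\lfloor d/k\rfloor$, so that $d/(4m)\le D\le d$ and $2^{-2k-3}=2^{-4m-1}$. If $q<D$, use \eqref{eq:lowA} and $q^{1/2}/d\le D^{-1/2}$. If $q\ge D$, use \eqref{eq:lowB} and $q^{1/2}/d\le\min\{1,q^{1/2}/D\}$. In both cases,
\[
T^*(\varepsilon)\ge D\,(q^{1/2}/d)^{1/m}/288\ge N_m/(1152m).
\]

\medskip\noindent\emph{Proof of (ii).} Let $T=\lfloor d/64\rfloor$ and $J=\lceil e^{d/32}\rceil$. Draw $\mu_1,\ldots,\mu_{2J}$ independently and uniformly from $\{\pm d^{-1/2}\}^d\times\{0\}$. By Hoeffding's inequality, all their pairwise distances exceed $1$, except with probability at most $2J^2e^{-d/8}$.

Let $\Lambda_\mu$ be the likelihood ratio of $N(\mu,I)^{\otimes T}$ to $N(0,I)^{\otimes T}$, and let $\|\cdot\|_2$ be the $L^2$ norm under the latter law. Since $\|\Lambda_{\mu_i}\|_2^2=e^T$,
\[
\ev\Big\|\frac1J\sum_{i=1}^J(\Lambda_{\mu_i}-\Lambda_{\mu_{J+i}})\Big\|_2^2\le\frac{2e^T}J\longrightarrow0 .
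\]
For large $d$, we may therefore fix points with pairwise distances above $1$ for which the mixtures over $i\le J$ and over $i>J$ are within $1/4$ in total variation.

The sequence $M'_j=M_{\max\{j-1,0\}}$ is log-convex, and it also violates \eqref{eq:DC}. Let $\chi$ be the cutoff function that Lemma \ref{lem:DC} provides for $M'$. Put $\Psi(\theta)=\theta_p\,\chi(\|\theta\|^2)$, which vanishes for $\|\theta\|\ge1/2$. For $\|\theta\|\le1/2$, Fa\`a di Bruno's formula gives
\[
\big\|\nabla^j\{\chi(\|\theta\|^2)\}\big\|\le\sum_{i\le j/2}\frac{j!}{i!(j-2i)!}\sup|\chi^{(j-i)}|\le C^{j+1}2^jj!M_j' .
\]
By Leibniz's rule, $\|\nabla^{j+1}\Psi\|\le C^{j+1}j!M_j$, with $C$ depending only on $M$. Consider
\[
l(\theta,z)=\frac12\|\theta-z\|^2+\varepsilon\sum_{i=1}^J\Psi(\theta-\mu_i),\qquad Z\sim N(\mu,I),\quad\mu\in\{\mu_1,\ldots,\mu_{2J}\}.
\]
The summands have disjoint supports. Hence, for small $\varepsilon$ and large $K$, both depending only on $M$, the risk is strongly convex on $\mathbb{R}^p$ and Assumption \ref{as:1} holds with $\theta^\circ=\mu$. If $\mu=\mu_i$ with $i>J$, then $\theta^*=\mu_i\in\cA$. If $\mu=\mu_i$ with $i\le J$, then $\theta^*=\mu_i-\varepsilon e_p$ for small $\varepsilon$, because $\chi=1$ near zero. The two mixtures thus belong to $H_0$ and $H_1$, and $T^*(\varepsilon)>\lfloor d/64\rfloor$. \qed

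\section{Proof of Corollary \ref{cor}}

Part (i) follows from Theorem \ref{thm:test}(ii) with $\alpha=1/4$ and from Theorem \ref{thm:low}(i) with $m_1=\lfloor\{\log_2(1/\varepsilon)-1\}/4\rfloor$. Part (iii) follows from Theorems \ref{thm:test}(i) and \ref{thm:low}(ii).

For (ii), the condition $q\le d$ gives $d^{1-1/m}\le N_m\le d^{1-1/(2m)}$. The first assertion then follows from (i). For the second, put $\Lambda=\log d/\log(d/T)$. Then $\Lambda\to\infty$, $\Lambda=o(\log T)$ and $d^{1/\Lambda}=d/T$.

Take $\varepsilon=\exp\{-\Lambda/(5C_1)\}$ in Theorem \ref{thm:test}(ii). For large $T$ we have $m\le\Lambda/4$, so $md^{1-1/(2m)}\le\Lambda T^2/d=o(T)$. Also $\varepsilon^{-C_2}q^{1/2}\le T^{1/2+o(1)}$. Hence $\varepsilon_T\le\varepsilon$ for large $T$.

Conversely, take $m=\lceil2\Lambda\rceil$ in Theorem \ref{thm:low}(i). Then $N_m\ge(dT)^{1/2}\ge T\log T>1152mT$ for large $T$, so $\varepsilon_T\ge2^{-4m-1}$. Since $\log d\sim\log T$, the claim follows. \qed

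\section{Proof of Theorem \ref{thm:lip}}

Subtract $l(\theta_0,z)$ from the loss, so that $L(\theta_0)=0$. Then $l(\theta_0+h,z)=\varphi_z(x^\top h)$, where $\varphi_z$ is convex and $K$-Lipschitz with $\varphi_z(0)=0$. Fix $\delta\in(0,1/4]$.

\noindent Step 1: A polynomial loss. Let $\bar\varphi_z$ be the convolution of $\varphi_z$ with the centered normal density of standard deviation $\delta/(8K)$. It is convex and $K$-Lipschitz, and $|\bar\varphi_z-\varphi_z|\le\delta/8$. Its second and third derivatives are bounded in terms of $(K,\delta)$. By the Arzel\`a--Ascoli theorem, the set of all possible functions $\bar\varphi_z''$ is totally bounded in the norm $\sup_t|f(t)|e^{-|t|/(4K)}$.

By Lemma \ref{lem:bern}, there is therefore a finite list of polynomials, depending only on $(K,\delta)$, that contains for each $z$ a member $\pi_z$ with
\[
|\pi_z(t)-\bar\varphi_z''(t)|\le\frac\delta{256K^2}\,e^{|t|/(4K)}\qquad\text{for all }t .
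\]
Take the first such member, which is a measurable choice. Let $\tilde\varphi_z$ be the polynomial with $\tilde\varphi_z''=\pi_z$ whose value and slope at zero agree with those of $\bar\varphi_z$. Integrating twice gives $|\tilde\varphi_z(t)-\bar\varphi_z(t)|\le(\delta/16)e^{|t|/(4K)}$. Define
\[
\tilde l(\theta_0+h,z)=\tilde\varphi_z(x^\top h)+\delta\|h\|^2/2,\qquad\tilde L=\ev\,\tilde l(\cdot,Z).
\]
For $\|h\|<2$ and unit $u$, Assumption \ref{as:2} gives $\ev e^{|X^\top h|/(2K)}\le2$ and $\ev(u^\top X)^4\le48K^4$. Hence $\ev\{e^{|X^\top h|/(4K)}(u^\top X)^2\}\le10K^2$. Consequently, on $\cO$,
\begin{equation}\label{eq:sur}
\big|\tilde L(\theta)-L(\theta)-\delta\|\theta-\theta_0\|^2/2\big|\le\delta/4,\qquad\nabla^2\tilde L(\theta)\succeq(\delta/2)I .
\end{equation}
If $\theta\in\cA\cap\cO$ and $\tilde L(\theta)\le\tilde L(\theta^\circ)$, then \eqref{eq:sur} yields $L(\theta)-L(\theta^\circ)+\delta\|\theta-\theta_0\|^2/2\le\delta$. Thus $\tilde L$ has a minimizer $\tilde\theta$ over $\cA\cap\cO$, and
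\begin{equation}\label{eq:min}
\|\tilde\theta-\theta_0\|\le\sqrt2,\qquad L(\tilde\theta)\le L(\theta^\circ)+\delta,\qquad-\delta/4\le\tilde L(\tilde\theta)-L(\theta^\circ)\le3\delta/4 .
\end{equation}
The degree and coefficients of $\tilde\varphi_z$ are bounded in terms of $(K,\delta)$. By H\"older's inequality, $\tilde l$ satisfies Assumption \ref{as:1} with $M\equiv1$ and a constant $K'=K'(K,\delta)$.

\noindent Step 2: Proof of (i). Take $\delta=\varepsilon/4$. Introduce the parameter $(h,\nu)\in\Ker(B)\times\mathbb{R}$, the initial value $(0,0)$, the single constraint $\nu=0$, and the loss
\[
(1+\nu/4)\,\tilde l(\theta_0+h,z)+C\nu^2 .
\]
On the ball of radius $2$, the Hessian of the new risk in $h$ is at least $(\delta/4)I$, and the mixed derivatives are bounded. For large $C=C(K,\delta)$, this problem therefore satisfies Assumption \ref{as:1} with $M\equiv1$ and a constant $K''=K''(K,\delta)$.

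Its constrained minimizer is $(\tilde\theta-\theta_0,0)$, so the last coordinate of its fixed point $\xi^*$ is $-\tilde L(\tilde\theta)/(4K'')$. Estimate $\tilde L(\tilde\theta)$ by $-4K''$ times the last coordinate of $\hat\xi$. By Theorem \ref{thm:est}, the bias is at most $\varepsilon/4$ for a suitable fixed $m$. The variance is at most $\alpha\varepsilon^2/4$ once $n\ge Cd^{1-1/m}$. Chebyshev's inequality and \eqref{eq:min} give (i).

\noindent Step 3: Proof of (ii). Let $\lambda=\nabla\tilde L(\tilde\theta)$, which is orthogonal to $\Ker(B)$. Under the alternative, convexity together with \eqref{eq:sur} and \eqref{eq:min} gives
\[
\|\lambda\|\ge\lambda^\top(\theta_0-\theta^*)=\lambda^\top(\tilde\theta-\theta^*)\ge\tilde L(\tilde\theta)-\tilde L(\theta^*)\ge\varepsilon-\delta .
\]
Under $H_0$, we have $L(\tilde\theta)\le\min L+\delta$. Since $\nabla L$ is $K$-Lipschitz, $\|\nabla L(\tilde\theta)\|^2\le2K\delta$. For a unit vector $u$ and $s=\delta^{1/2}\le1/2$, the point $\tilde\theta+su$ lies in $\cO$, and
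\[
s\lambda^\top u\le\tilde L(\tilde\theta+su)-\tilde L(\tilde\theta)\le L(\tilde\theta+su)-L(\tilde\theta)+3\delta\le s(2K\delta)^{1/2}+Ks^2/2+3\delta .
\]
Thus $\|\lambda\|\le\{(2K)^{1/2}+K/2+3\}\delta^{1/2}$.

Choose $\delta=\delta(K,\varepsilon)$ so that $\|\lambda\|\le\varepsilon/16$ under $H_0$ and $\|\lambda\|\ge\varepsilon/2$ under the alternative. Compute $\kappa_T$ from the loss $\tilde l$ with the constant $K'$, for which $Q\xi^*=-\lambda/K'$. Put $\eta=\varepsilon/(8K')$, choose $m$ with $\omega_m\le\eta/2$, and reject if $\kappa_T>4\eta^2$. Then $\|\ev Q\hat\xi\|$ is at most $\eta$ under $H_0$ and at least $3\eta$ under the alternative. As in Section \ref{app:test}, Lemma \ref{lem:inner} applies once $T\ge CN_m$. Finally, $d^{1-1/m}$ and $N_m$ are nondecreasing in $m$, so the larger of the two orders serves in both parts. \qed

\end{document}
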